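# Training/Validation Split Theorem for Convex Penalties and Continuous Errors: Counting Interpolated Points

Claude

*Autonomous unpublished manuscript*

We bound the error of a penalized least squares model whose $J$ penalty parameters are tuned over a continuous range on a validation set. Existing oracle inequalities for general model classes assume that the fitted functions are Lipschitz in the parameters or have small entropy. We drop both assumptions. Instead we require a convex class, convex penalties, and sub-gaussian errors whose density is bounded below on their own scale.

For training and validation sets of comparable size $n$, the remainder in squared error is then of order

$$\frac{J\log n+k}{n},$$

where $k$ is the number of training points that the selected model interpolates, up to a polynomially small tolerance. The number $k$ can be read off the residuals. The covariate distribution is arbitrary, the class may be infinite-dimensional, and the fits need not be unique. In the worst case, no procedure can improve either term.

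Let the training set $T$ and the validation set $V$ be independent i.i.d. samples, of sizes $n_T\ge4$ and $n_V$, from

$$y=g^*(x)+\epsilon .$$

Let $\mathcal G$ be a convex subset of a vector space. Each $g\in\mathcal G$ determines a function $x\mapsto g(x)$ that depends linearly on $g$. For example, $g$ may be a function, a coefficient vector, or the list of components of an additive model. We do not assume $g^*\in\mathcal G$. Given convex penalties $P_j:\mathcal G\to[0,\infty)$, the training criterion is

$$L_T(g|\boldsymbol\lambda)=\|y-g\|_T^2+\sum_{j=1}^J\lambda_jP_j(g),\qquad \boldsymbol\lambda\in\Lambda=[\lambda_{\min},\lambda_{\max}]^J,\quad\lambda_{\min}>0 .$$

Here $\|\cdot\|_T$ and $\|\cdot\|_V$ are the empirical $L_2$ norms, and $\|\cdot\|$ is the population $L_2$ norm. A *fit* is any minimizer of $L_T(\cdot|\boldsymbol\lambda)$ for some $\boldsymbol\lambda\in\Lambda$. All fits at $\boldsymbol\lambda$ have the same training residuals $r_i(\boldsymbol\lambda)$ and the same criterion value $L(\boldsymbol\lambda)$.

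Fix a tolerance $\gamma\in(0,1]$, such as $n_T^{-10}$. The number of interpolated points is

$$k(\boldsymbol\lambda)=\#\{i\in T:\ r_i(\boldsymbol\lambda)^2\le\gamma L(\boldsymbol\lambda)\}.$$

Let $\mathcal G_k(T)$ be the set of all fits at parameters with $k(\boldsymbol\lambda)\le k$. The tolerance and the range of $\Lambda$ enter the error bounds through the logarithm of

$$\Gamma=\left(1+\frac{100\,n_T}{\gamma}\log\frac{\lambda_{\max}}{\lambda_{\min}}\right)^J .$$

Throughout, $C$ is an absolute constant that may change from line to line. As usual, suprema over function classes are assumed measurable.

The closest earlier results are in the note [1] and in Feng and Simon [2]. They obtain a remainder of order $J\log n/n_V$ when the fits have a polynomial Lipschitz constant in $\boldsymbol\lambda$, which [2] verifies under curvature and differentiability conditions. Lecué and Mitchell [3] work under a complexity bound on the fitted class. Pseudo-dimension bounds [4, 5, 6] avoid Lipschitz conditions, but they need algebraic structure and grow with the number of model coefficients. Even the lasso path can have exponentially many pieces [7], although perturbing the covariates prevents this [8]. Our results need no smoothness, algebraic structure or dimension bound. They do not contain the theorem of [1], which also allows discrete errors and nonconvex problems.

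The sections proceed in this order.

1. Theorem 1 counts the sign patterns that the fits produce on new data, for any distribution.
2. Theorem 2 uses this count to compare validation and population losses at all fits at once.
3. Theorem 3 is the oracle inequality.
4. Lemma 1 restates it for a range $\Lambda$ that grows with the sample size.
5. Lemmas 2 and 3 relate $k(\boldsymbol\lambda)$ to leverage.
6. An extension of Theorem 3 pays only for the points interpolated by the oracle.
7. Theorem 4 gives lower bounds and shows that the convexity and density assumptions cannot be deleted.

## 1 Theorem 1

For a class $\mathcal F$ and a finite sample $W$, let $S(\mathcal F,W)$ be the number of distinct vectors $(1\{y_i>g(x_i)\})_{i\in W}$ with $g\in\mathcal F$.

**Theorem 1.** *Let $\mathcal G$ and the penalties be convex as above, and let $(x,y)$ have any distribution. Let $W$ be a sample of size $N<n_T$ from that distribution, independent of $T$. Then for every integer $k\ge0$,*

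$$\mathbb E\,S(\mathcal G_k(T),W)\le\Gamma\left(1-\frac N{n_T}\right)^{-(k+1)} .$$

Suppose a near-minimizer passes through some new observations. Had they been in the training set, they would have been nearly interpolated. Since new and old observations are exchangeable, this is unlikely when few old ones are interpolated.

The first observation is an approximate form of the leave-one-out lemma of Craven and Wahba [9]. Exchangeability counts of this kind are used for random convex programs by Campi and Garatti [10]. Geometric grids of approximate solutions appear in [7].

### Proof

Write $n=n_T$ and $\eta=\gamma/(50n)$. In Steps 1–3 we fix a nonrandom $\boldsymbol\mu\in\Lambda$. For a finite sample $U$, define

$$\Phi_U(g)=\sum_{i\in U}(y_i-g(x_i))^2+n\sum_j\mu_jP_j(g),\qquad \Phi_U^*=\inf_{g\in\mathcal G}\Phi_U(g).$$

The factor $n$ in the penalty does not change with $U$.

**1. Near-minimizers have nearly the same residuals**

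Evaluating $\Phi_U$ at the midpoint of $g$ and $g'$ and using convexity gives

$$\sum_{i\in U}(g(x_i)-g'(x_i))^2\le2(\Phi_U(g)-\Phi_U^*)+2(\Phi_U(g')-\Phi_U^*).$$

Hence the residual vectors of all minimizing sequences converge to one vector $r^U$, and

$$|y_i-g(x_i)-r_i^U|\le\sqrt{2(\Phi_U(g)-\Phi_U^*)}\qquad(i\in U,\ g\in\mathcal G).\tag{1}$$

Define

$$F=\{g\in\mathcal G:\Phi_T(g)\le(1+\eta)\Phi_T^*\},\qquad\tau=\sqrt{2\eta\Phi_T^*}.$$

The set $F$ is convex. Let $E$ be the event that at most $k$ indices $i\in T$ have $|r_i^T|\le4\tau$.

**2. Bound the probability of passing through new points**

Call $B\subseteq W$ *attained* if some $g\in F$ has $g(x_i)=y_i$ for all $i\in B$. We claim that for a fixed index set $B$ of size $m$,

$$\Pr(E\text{ holds and }B\text{ is attained})\le\binom{k+m}{m}\Big/\binom{n+m}{m}.\tag{2}$$

Let $U=T\cup B$ and

$$Z=\left\{i\in U:|r_i^U|\le\sqrt{2\eta\Phi_U^*}\right\}.$$

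If $g\in F$ attains $B$, then

$$\Phi_T^*\le\Phi_U^*\le\Phi_U(g)=\Phi_T(g)\le(1+\eta)\Phi_T^* .$$

By (1), the residuals of $g$ are within $\tau$ of $r^U$ on $U$, and within $\tau$ of $r^T$ on $T$. They vanish on $B$, so $B\subseteq Z$. For $i\in Z\cap T$,

$$|r_i^T|\le|r_i^U|+2\tau\le\sqrt{1+\eta}\,\tau+2\tau\le4\tau .$$

So the event in (2) implies that $B\subseteq Z$ and $|Z|\le k+m$.

The definition of $Z$ treats the $n+m$ observations of $U$ symmetrically. Thus $\Pr(B'\subseteq Z,\ |Z|\le k+m)$ is the same for all $m$-subsets $B'$ of $U$. These probabilities sum to

$$\mathbb E\left[\binom{|Z|}{m}1\{|Z|\le k+m\}\right]\le\binom{k+m}{m},$$

which proves (2).

**3. Count the sign patterns**

Since $F$ is convex, Lemma A (see Appendix) shows that $S(F,W)$ is at most the number of attained subsets of $W$. Using $\binom Nm/\binom{n+m}m\le(N/n)^m$, we get

$$\mathbb E[1_E\,S(F,W)]\le\sum_{m\ge0}\binom{k+m}{m}\left(\frac Nn\right)^m=\left(1-\frac Nn\right)^{-(k+1)} .\tag{3}$$

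**4. Cover the parameter space**

Consider the grid of points in $\Lambda$ whose coordinates have the form $\lambda_{\min}(1+\eta)^l$ with $l=0,1,\dots$. Since $\log(1+\eta)\ge\eta/2$, it has at most $\Gamma$ points.

Let $g$ be a fit at $\boldsymbol\lambda$ with $k(\boldsymbol\lambda)\le k$. Choose a grid point with $\boldsymbol\mu\le\boldsymbol\lambda\le(1+\eta)\boldsymbol\mu$ coordinatewise. The penalties are nonnegative, so $\Phi_T\le nL_T(\cdot|\boldsymbol\lambda)\le(1+\eta)\Phi_T$. Therefore

$$\Phi_T^*\le\Phi_T(g)\le nL(\boldsymbol\lambda)\le(1+\eta)\Phi_T^* .$$

In particular $g\in F$, and (1) gives

$$|r_i(\boldsymbol\lambda)-r_i^T|\le\tau\le\tfrac15\sqrt{\gamma L(\boldsymbol\lambda)}\qquad(i\in T).\tag{4}$$

Every index with $|r_i^T|\le4\tau$ is thus counted in $k(\boldsymbol\lambda)$, so $E$ holds at $\boldsymbol\mu$.

We have shown that $\mathcal G_k(T)$ is covered by the sets $F$ at those grid points where $E$ holds. Summing (3) over the grid proves the theorem. ∎

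## 2 Theorem 2

Sign patterns control distances when the response has a chance of falling between two different predictions. We use the following assumption.

**Condition E.** There are $b,\kappa>0$ such that, conditionally on $x$:

- $\epsilon$ has mean zero and $\mathbb E[\exp(\epsilon^2/b^2)\mid x]\le2$;
- $\epsilon$ has a density that is at least $\kappa/b$ on $[-b,b]$.

Necessarily $\kappa\le1/2$. For $N(0,\sigma^2)$ errors one may take $b=2\sigma$ and $\kappa=1/10$.

Let $\bar h_g$ be the function $g-g^*$ clipped to $[-b,b]$, and write $\|g-g^*\|_b=\|\bar h_g\|$. Clipping is used only in the analysis. For $t>0$, put

$$\delta_k^2=\frac{b^2}{\kappa}\left(\frac{k}{n_T}+\frac{\log(n_T\Gamma)+t}{n_T\wedge n_V}\right).$$

We write $\mathbb E_V$ for the average over $V$, and $\mathbb E_0$ for expectation over a new observation with $g$ held fixed.

**Theorem 2.** *Assume convexity and Condition E. Let $\phi:\mathbb R\times[-b,b]\to\mathbb R$ satisfy*

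$$\phi(e,0)=0,\qquad|\phi(e,h)-\phi(e,h')|\le10b\,(1+e^2/b^2)\,|h-h'|.\tag{5}$$

*With probability at least $1-3e^{-t}$, simultaneously for all $0\le k\le n_T$ and all $g\in\mathcal G_k(T)$,*

$$\left|(\mathbb E_V-\mathbb E_0)\,\phi(\epsilon,\bar h_g(x))\right|\le C\left(\delta_k\|g-g^*\|_b+\delta_k^2\right).$$

The bound covers every fit, so it does not matter how the parameters were found. In particular, it applies at local minima of the validation loss.

### Proof

Steps 2 and 3 adapt Dudley's packing argument [11] and the double-sample argument of Vapnik and Chervonenkis [12].

**1. Condition on the training set**

Let $N=n_V\wedge\lfloor n_T/4\rfloor$ and

$$H_k=\log\Gamma+\frac{4N(k+1)}{n_T}+\log(n_T+1)+t .$$

Then $H_k\ge1$ and $b^2H_k/(\kappa N)\le C\delta_k^2$.

Apply Theorem 1 to a sample $W$ of size $2N$, noting that $(1-2N/n_T)^{-1}\le e^{4N/n_T}$. By Markov's inequality and a union bound, with probability at least $1-e^{-t}$,

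$$\mathbb E[S(\mathcal G_k(T),W)\mid T]\le e^{H_k}\qquad\text{for all }0\le k\le n_T.\tag{6}$$

The same bound then holds for smaller samples. Fix such a $T$ and one $k$, and write $\mathcal F=\mathcal G_k(T)$ and $H=H_k$.

**2. Construct a net**

Let $f_{g,g'}(x,y)$ be the indicator that $1\{y>g(x)\}\ne1\{y>g'(x)\}$. Then $d(g,g')=\mathbb E_0f_{g,g'}$ is a pseudometric. Condition E gives

$$\mathbb E[f_{g,g'}(x,y)\mid x]\ge\frac\kappa b\,|\bar h_g(x)-\bar h_{g'}(x)|.\tag{7}$$

Set $\rho=3H/N$. Suppose $\mathcal F$ contained $M=\lfloor2e^H\rfloor+1$ functions at pairwise distances greater than $\rho$. Any two of them would have the same pattern on $W$ with probability at most $e^{-6H}\le1/(2M)$. Each would then differ in pattern from all the others with probability at least $1/2$. The expected number of patterns would be at least $M/2>e^H$, contradicting (6).

So $\mathcal F$ has a $\rho$-net $\mathcal N\subseteq\mathcal F$ with at most $2e^H$ elements.

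**3. Bound the approximation error on the validation set**

Fix $g_0\in\mathcal N$ and write $f_g=f_{g,g_0}$. All suprema in this step are over $g\in\mathcal F$ with $d(g,g_0)\le\rho$.

Let $I$ index at most $N$ validation observations. For $i\in I$, draw $y_i'$ as a conditionally independent copy of $y_i$ given $x_i$, and put $z_i=(x_i,y_i')$. Let $(z_i')$ be an independent copy of $(z_i)$. By Jensen's inequality,

$$\mathbb E\sup_g\exp\Big(\tfrac12\sum_{i\in I}f_g(z_i)\Big)\le e^{3N\rho/2}\;\mathbb E\sup_g\exp\Big(\tfrac12\sum_{i\in I}[f_g(z_i)-3f_g(z_i')]\Big).$$

Swap each pair $(z_i,z_i')$ independently with probability $1/2$, which leaves the distribution unchanged. Bound the last supremum by a sum over the sign patterns on the pooled sample.

For a fixed pattern, each pair contributes an expected factor equal to $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2$. All three are at most one. So (6) gives

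$$\mathbb E\sup_g\exp\Big(\tfrac12\sum_{i\in I}f_g(z_i)\Big)\le e^{11H/2}.\tag{8}$$

Next let $w_i=1+\epsilon_i^2/b^2$. Given $z=(z_i)$, these are independent and satisfy $\mathbb E[e^{w_i/4}\mid z]\le(2e)^{1/4}\le e^{1/2}$. Summing over patterns again,

$$\mathbb E\Big[\sup_g\exp\Big(\tfrac14\sum_{i\in I}w_if_g(z_i)\Big)\,\Big|\,z\Big]\le S(\mathcal F,z)\,\sup_g\exp\Big(\tfrac12\sum_{i\in I}f_g(z_i)\Big).$$

Take square roots and then expectations. By Jensen, Cauchy–Schwarz, (6) and (8),

$$\mathbb E\sup_g\exp\Big(\tfrac18\sum_{i\in I}w_if_g(z_i)\Big)\le e^{4H}.$$

Averaging over the $y_i'$ inside the exponential and using (7) gives

$$\mathbb E\exp\Big(\frac{\kappa}{8b}\sup_g\sum_{i\in I}w_i|\bar h_g(x_i)-\bar h_{g_0}(x_i)|\Big)\le e^{4H}.$$

Split $V$ into at most $2n_V/N$ such blocks. They are independent, so the same moment with $V$ in place of $I$ is at most $e^{8Hn_V/N}$. Apply Markov's inequality and a union bound over $\mathcal N$. With probability at least $1-e^{-H}$, all $g_0\in\mathcal N$ and $g\in\mathcal F$ with $d(g,g_0)\le\rho$ satisfy

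$$\mathbb E_V\big[w|\bar h_g-\bar h_{g_0}|\big]\le\frac{88\,bH}{\kappa N}.\tag{9}$$

For the same pairs, (7) and $\mathbb E[w\mid x]\le2$ give

$$\mathbb E_0\big[w|\bar h_g-\bar h_{g_0}|\big]\le\frac{6bH}{\kappa N},\qquad\|\bar h_g-\bar h_{g_0}\|^2\le\frac{6b^2H}{\kappa N}.\tag{10}$$

**4. Apply Bernstein's inequality on the net**

Condition E implies $\mathbb E[w^q\mid x]\le2e\,q!$. So by (5), for integers $q\ge2$,

$$\mathbb E_0|\phi(\epsilon,\bar h_{g_0})|^q\le\frac{q!}{2}\,\big(400e\,b^2\|\bar h_{g_0}\|^2\big)\,(10b^2)^{q-2}.$$

Use Lemma B with $s=4H$ and a union bound. With probability at least $1-e^{-H}$, every $g_0\in\mathcal N$ satisfies

$$|(\mathbb E_V-\mathbb E_0)\phi(\epsilon,\bar h_{g_0})|\le C(\delta_k\|\bar h_{g_0}\|+\delta_k^2).$$

Given $g\in\mathcal F$, choose $g_0\in\mathcal N$ within distance $\rho$. By (5), (9) and (10), replacing $g_0$ by $g$ changes the left side by at most $C\delta_k^2$. Also $\|\bar h_{g_0}\|\le\|\bar h_g\|+C\delta_k$. This proves the stated bound.

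The total failure probability is at most $e^{-t}+\sum_k2e^{-H_k}\le3e^{-t}$. ∎

## 3 Theorem 3

Let $\tilde g$ be any fit determined by $T$ and the validation covariates, and let $\tilde{\boldsymbol\lambda}$ be its parameter. The main example is the oracle, which minimizes $\|g-g^*\|_V$ over all fits. Define

$$a=\operatorname*{ess\,sup}_x\ \mathbb E\big[(|\epsilon|/b-1)_+^2\mid x\big].$$

The proof shows that $a\le1/20$.

**Theorem 3.** *Assume convexity and Condition E. With probability at least $1-13e^{-t}$, the following hold for every fit $\hat g$, at a parameter $\hat{\boldsymbol\lambda}$, that satisfies $\|y-\hat g\|_V\le\|y-\tilde g\|_V$. Write $\delta=\delta_{k(\hat{\boldsymbol\lambda})}$.*

*(i) The error over the validation covariates satisfies*

$$\|\hat g-g^*\|_V\le\sqrt2\,\|\tilde g-g^*\|_V+C\delta .$$

*(ii) The clipped generalization error satisfies*

$$\sqrt{1-a}\;\|\hat g-g^*\|_b\le\|\tilde g-g^*\|_V+C\delta .$$

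*(iii) If $\|\hat g-g^*\|_\infty\le b$, the leading constant is one:*

$$\|\hat g-g^*\|\vee\|\hat g-g^*\|_V\le\|\tilde g-g^*\|_V+C\delta .$$

In particular, the theorem covers the fit that minimizes the validation loss. For Gaussian errors, (i) and (ii) hold with $b^2/\kappa=40\sigma^2$ and need no bound on the functions. Part (iii) may need a larger $b$, in which case $1/\kappa$ grows exponentially in $b^2/\sigma^2$.

### Proof

For $h=g-g^*$, let

$$D(g)=\|y-g\|_V^2-\|\epsilon\|_V^2=\mathbb E_V[h^2-2\epsilon h].$$

**1. Bound $D(\tilde g)$ from above**

Condition on $T$ and the validation covariates. Then $\tilde g$ is fixed and the validation errors are independent, centered and sub-gaussian. With probability at least $1-e^{-t}$,

$$D(\tilde g)\le\|\tilde g-g^*\|_V^2+Cb\sqrt{t/n_V}\,\|\tilde g-g^*\|_V\le\big(\|\tilde g-g^*\|_V+C\delta_0\big)^2 .\tag{11}$$

**2. Bound $D(g)$ from below**

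For $c\in\{1,2\}$, define

$$\phi_c(e,h)=h^2-2ceh-(c|e|-b)_+^2\,h^2/b^2 .$$

If $\bar h$ is the real number $h$ clipped to $[-b,b]$, then

$$h^2-2ceh\ge\phi_c(e,\bar h).\tag{12}$$

This is clear for $|h|\le b$. For $h>b$ it follows from $(h-ce)^2\ge(b-ce)^2-(ce-b)_+^2$, and the case $h<-b$ is symmetric.

For $u\ge0$ we have $e^u-1\ge u+u^2/2+u^3/6\ge5u^2/4$. So $s=|\epsilon|/b$ satisfies $\mathbb E[s^4\mid x]\le4/5$. Since $s-1\le s^2/4$ and $2s-1\le s^2$, we get $a\le1/20$ and

$$\mathbb E_0\phi_1(\epsilon,\bar h_g)\ge(1-a)\|\bar h_g\|^2,\qquad\mathbb E_0\phi_2(\epsilon,\bar h_g)\ge\tfrac15\|\bar h_g\|^2 .$$

The four functions $\phi_1$, $\phi_2$, $h^2-2eh$ and $h^2$ satisfy (5). Apply Theorem 2 to each. For $g\in\mathcal G_k(T)$, (12) with $c=1$ gives

$$D(g)\ge(1-a)\|\bar h_g\|^2-C\delta_k\|\bar h_g\|-C\delta_k^2 .\tag{13}$$

With $c=2$ we get

$$\mathbb E_V[h^2-4\epsilon h]\ge\tfrac15\|\bar h_g\|^2-C\delta_k\|\bar h_g\|-C\delta_k^2\ge-C\delta_k^2 ,$$

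and hence

$$D(g)=\tfrac12\|h\|_V^2+\tfrac12\mathbb E_V[h^2-4\epsilon h]\ge\tfrac12\|g-g^*\|_V^2-C\delta_k^2 .\tag{14}$$

**3. Combine the bounds**

We have $D(\hat g)\le D(\tilde g)$. Thus (11) and (14) give (i). Solving the quadratic inequality from (11) and (13) gives (ii).

In case (iii) no clipping occurs. Theorem 2 for $h^2-2eh$ gives (13) with $a=0$, and hence the bound on $\|\hat g-g^*\|$. Theorem 2 for $h^2$ then gives $\|\hat g-g^*\|_V\le\|\hat g-g^*\|+C\delta$. ∎

## 4 Lemma 1 with a growing range of penalties

**Lemma 1.** *Assume convexity, and Condition E with fixed $b$ and $\kappa$. For a fixed $c>0$, let $\gamma=n_T^{-c}$ and suppose $\log(\lambda_{\max}/\lambda_{\min})\le n_T^c$. Suppose every fit is within $b$ of $g^*$ in supremum norm. Let $\hat g$ minimize the validation loss, and put*

$$\Delta=\frac{k(\hat{\boldsymbol\lambda})}{n_T}+\frac{J\log n_T}{n_T\wedge n_V},\qquad R=\inf_{\text{fits }g}\|g-g^*\| .$$

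*Then*

$$\|\hat g-g^*\|^2\le R^2+O_p(\Delta)+O_p(\Delta^{1/2}R).$$

*The same holds with $\|\cdot\|_V$ in place of $\|\cdot\|$ throughout.*

This is the form of the Lipschitz bound in [1], with $k(\hat{\boldsymbol\lambda})$ replacing the Lipschitz assumption. The range of $\Lambda$ may be exponentially wide.

### Proof

Here $\log(n_T\Gamma)=O(J\log n_T)$. For the validation norm, apply Theorem 3(iii) with a fit $\tilde g$ whose error is within $\delta_0$ of the infimum, and square.

For the population norm, choose $\tilde g$ as a function of $T$ with $\|\tilde g-g^*\|\le R+\delta_0$. By Lemma B, $\|\tilde g-g^*\|_V\le\|\tilde g-g^*\|+Cb\sqrt{t/n_V}$ with probability at least $1-2e^{-t}$. Now apply Theorem 3(iii) again. ∎

## 5 Understanding the number of interpolated points

A residual is rarely tiny by chance. We show that $k(\boldsymbol\lambda)$ essentially counts only observations whose leverage is almost exactly one.

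In this section we condition on the training covariates. We assume that minimizers exist for all response vectors and that the errors have conditional densities bounded above by $f$. We work on the event $L(\boldsymbol\lambda)\le\bar L$ for a constant $\bar L$. If $0\in\mathcal G$ and the penalties vanish there, then $L(\boldsymbol\lambda)\le\|y\|_T^2$ for every $\boldsymbol\lambda$.

Suppose a change $\Delta y$ in the training responses changes the fitted values by $\Delta\hat y$. Adding the two first-order optimality conditions gives

$$\|\Delta\hat y\|_2^2\le\langle\Delta\hat y,\Delta y\rangle .\tag{15}$$

So $\hat y_i$ is nondecreasing and 1-Lipschitz in $y_i$. The leverage $\ell_i=\partial\hat y_i/\partial y_i\in[0,1]$ therefore exists almost everywhere.

**Lemma 2.** *Fix $\boldsymbol\lambda$ and $\beta\in(0,1)$. Outside an event of probability at most $2n_Tf\sqrt{\gamma\bar L}/\beta$, the bound $L(\boldsymbol\lambda)\le\bar L$ implies*

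$$k(\boldsymbol\lambda)\le\#\{i:\ell_i>1-\beta\}.$$

### Proof

Fix all responses except $y_i$. The residual $r_i$ is nondecreasing in $y_i$, with derivative $1-\ell_i$. The set where $|r_i|\le\sqrt{\gamma\bar L}$ and $1-\ell_i\ge\beta$ thus has length at most $2\sqrt{\gamma\bar L}/\beta$. Multiply by $f$ and sum over $i$. ∎

Taking $\beta=1/2$ bounds $k(\boldsymbol\lambda)$ by twice the degrees of freedom $\sum_i\ell_i$. But $\beta$ may be any fixed negative power of $n_T$ if $\gamma$ is a sufficiently small power. A fit with many degrees of freedom can therefore have $k(\boldsymbol\lambda)=0$.

The next lemma is uniform over $\Lambda$.

**Lemma 3.** *Suppose that for every $\boldsymbol\lambda$ and every set $I$ of $m$ training points, a change of responses supported on $I$ satisfies $\|\Delta\hat y_I\|_2\le(1-\beta)\|\Delta y_I\|_2$. Then*

$$\Pr\big(\exists\boldsymbol\lambda:\ k(\boldsymbol\lambda)\ge m,\ L(\boldsymbol\lambda)\le\bar L\big)\le\Gamma\left(\frac{4n_Tf\sqrt{m\gamma\bar L}}{\beta}\right)^m .$$

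### Proof

On this event, (4) shows that some grid point has $m$ residuals of absolute value at most $2\sqrt{\gamma\bar L}$. Fix the grid point, the set $I$ of these indices, and the responses outside $I$.

By assumption $\|\Delta r_I\|_2\ge\beta\|\Delta y_I\|_2$. So the values of $y_I$ that make these residuals small form a set of diameter at most $4\sqrt{m\gamma\bar L}/\beta$. This set lies in a cube of that side length, and the density of $y_I$ is at most $f^m$. Sum over at most $\Gamma$ grid points and $n_T^m$ sets $I$. ∎

Take $m=4J\le n_T$, and suppose $f$, $\bar L$, $1/\beta$ and $\log(\lambda_{\max}/\lambda_{\min})$ are at most polynomial in $n_T$. The bound is then at most $(\gamma\,\mathrm{poly}(n_T))^J$, which tends to zero for $\gamma=n_T^{-c}$ with $c$ large. In this case the term $k(\hat{\boldsymbol\lambda})$ in Theorem 3 is absorbed by $J\log n_T$.

For example, suppose $P_1$ is a squared Hilbert norm that dominates the squared supremum norm. The left side of (15) then gains a factor $1+\lambda_{\min}$. So Lemma 3 applies with $\beta=\lambda_{\min}/(1+\lambda_{\min})$, whatever the other convex penalties are.

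## 6 Extended Theorem 3

Theorem 3 can be checked after tuning, but it is weak if validation selects a fit that interpolates many points. Charging for those points removes this possibility.

**Extended Theorem 3.** *Assume convexity and Condition E. There is an absolute constant $A_0\ge1$ with the following property. For $A\ge A_0$, let $\check g$ minimize*

$$\|y-g\|_V^2+A\,\frac{b^2}{\kappa}\,\frac{k(\boldsymbol\lambda)}{n_T}$$

*over all $\boldsymbol\lambda\in\Lambda$ and all fits $g$ at $\boldsymbol\lambda$. For $\tilde g$ and $\tilde{\boldsymbol\lambda}$ as in Section 3, with probability at least $1-13e^{-t}$,*

$$\|\check g-g^*\|_V\vee\|\check g-g^*\|_b\le\sqrt2\,\|\tilde g-g^*\|_V+C\sqrt A\;\delta_{k(\tilde{\boldsymbol\lambda})} .$$

Only the comparison fit appears on the right. For a fixed $\tilde{\boldsymbol\lambda}$, Lemma 2 bounds its count by the number of observations with leverage near one.

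### Proof

Let $\check k$ and $\tilde k$ be the two counts. The added term equals $A(\delta_k^2-\delta_0^2)$, so

$$D(\check g)+A\delta_{\check k}^2\le D(\tilde g)+A\delta_{\tilde k}^2 .$$

Since $a\le1/20$, (13) and (14) give

$$D(\check g)\ge\tfrac12\big(\|\check g-g^*\|_V\vee\|\check g-g^*\|_b\big)^2-A_0\delta_{\check k}^2$$

for an absolute constant $A_0$. Combine these two bounds with (11). ∎

## 7 Theorem 4

Let $n=n_T+n_V$ be larger than an absolute constant. Take $\Lambda=[1,2]^J$, $\gamma=n^{-10}$ and $b=2$. The errors are standard Gaussian unless stated otherwise.

Consider a problem specified by a class, its penalties and a covariate distribution. We say it *forces error $\rho$ with count $k$* if, for every estimator $\breve g$ based on all $n$ observations, there is a $g^*\in\mathcal G$ such that the following both hold with probability at least $1/2$:

- some fit $\tilde g$ has $\|\tilde g-g^*\|_V=0$ and $k(\tilde{\boldsymbol\lambda})\le k$;
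- $\|\breve g-g^*\|_b^2\ge\rho$.

**Theorem 4.**

*(i) For $J=2$ and each $1\le k\le n_T$, some convex problem with unique fits forces error $k/(300n_T)$ with count $k$.*

*(ii) For $J\ge2$ with $J\log n\le n$, some convex problem forces error $(J-1)\log n/(128n)$ with count $0$.*

*(iii) For $J=2$, error $1/3$ can be forced with count $0$ by a convex problem with errors $\pm3$. It can also be forced by a nonconvex class with Gaussian errors.*

So both terms in the remainder of Extended Theorem 3 have the optimal order when $n_T$ and $n_V$ are comparable. Part (i) with $k=n_T$ shows that convexity and Condition E alone cannot give a remainder that tends to zero for fixed $J$.

### Proof

In every construction below, $\|y\|_T^2\le n$ and $\|\epsilon\|_T^2\le n$ with probability $1-O(1/n)$. We work on this event.

**1. The term $k/n_T$**

Let $q=k/(100n_T)$ and let $p$ be large. The covariate equals $0$ with probability $1-q$, and otherwise is uniform on $\{1,\dots,p\}$. Let

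$$\mathcal G=\{(u,v)\in[0,1]\times[-1,1]^p\},\qquad g(0)=0,\quad g(j)=v_j .$$

Choose a smooth curve $\psi:[0,1]\to[-1,1]^p$ that stays at each vertex of the cube on some open subinterval of $(1/3,2/3)$. Put

$$P_1=u^2+\xi\|v-\psi(u)\|_2^2,\qquad P_2=(1-u)^2 .$$

The second derivative of $P_1$ in direction $(\dot u,\dot v)$ is

$$2\dot u^2+2\xi\|\dot v-\psi'(u)\dot u\|_2^2-2\xi\langle v-\psi(u),\psi''(u)\rangle\dot u^2 .$$

For sufficiently small $\xi\in(0,1/p]$ this is positive in every nonzero direction. So $P_1$ is strictly convex and the fits are unique.

Let $g^*$ correspond to a uniformly random vertex $v^*$. Choose $\tilde{\boldsymbol\lambda}$ so that $u_0=\tilde\lambda_2/(\tilde\lambda_1+\tilde\lambda_2)$ lies in the open interval where $\psi=v^*$. The derivative of the criterion in $u$ vanishes at $u_0$ for every $v$, so the fit has $u=u_0$. It therefore equals $g^*$ at $0$ and at every covariate value absent from $T$. Hence $\|\tilde g-g^*\|_V=0$ with probability at least $1-n^2/p$.

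By Markov's inequality, at most $k$ training covariates are nonzero with probability at least $0.99$. At the other training points the residual is $\epsilon_i$. Also $L(\boldsymbol\lambda)\le\|y\|_T^2+4\le2n$ for every $\boldsymbol\lambda$. With probability $1-o(1)$, no $\epsilon_i^2$ is below $2n^{-9}$. Then $k(\boldsymbol\lambda)\le k$ for every $\boldsymbol\lambda$.

Given all the data, at least $p-n$ coordinates of $v^*$ remain independent random signs. At each of them, $\breve g$ is off by at least $1$ with probability at least $1/2$. For large $p$, this gives $\|\breve g-g^*\|_b^2\ge q/3$ with probability at least $0.99$.

All these events hold together with probability greater than $1/2$ on average over $v^*$, and hence for some $v^*$. This proves (i).

**2. The term $J\log n/n$**

Let $M=n^{J-1}$, $p=\lceil8\log_2M\rceil$ and $\alpha^2=\log M/(16n)\le1$. Let the covariate be uniform on $p$ points. By Lemma C there are $M$ functions $f_s$ with values $\pm\alpha$ such that

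$$\alpha^2/2\le\|f_s-f_{s'}\|^2\le4\alpha^2\qquad(s\ne s').$$

Index them by $s\in\{n+1,\dots,2n\}^{J-1}$.

The Kullback–Leibler divergences between the corresponding sample distributions are at most $2n\alpha^2=(\log M)/8$. The distance $\|\cdot\|_b$ satisfies the triangle inequality and agrees with $\|\cdot\|$ on these differences. By Fano's inequality, every estimator has $\|\breve g-f_{s^*}\|_b^2\ge\alpha^2/8$ with probability at least $3/4$ under some $g^*=f_{s^*}$.

Let $\mathcal G$ be the simplex of weight vectors $w$, with associated functions $\sum_sw_sf_s$. Put

$$P_j(w)=n^2\sum_sw_s(2n-s_j)\quad(j<J),\qquad P_J(w)=\frac n2\sum_sw_s\|s\|_2^2 .$$

At $\tilde{\boldsymbol\lambda}=(s^*/n,1)$, the total penalty is a constant plus $\frac n2\sum_sw_s\|s-s^*\|_2^2$.

Moving mass $\theta>0$ away from $s^*$ raises the penalty by at least $n\theta/2$. It lowers the training error by at most $4\theta\|\epsilon\|_T\le4\theta\sqrt n$. So for $n>64$ the fit is exactly $g^*$.

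Finally, $L(\tilde{\boldsymbol\lambda})\le5n^4$. With probability $1-o(1)$, no $\epsilon_i^2$ is below $5n^{-6}$, so $k(\tilde{\boldsymbol\lambda})=0$. This proves (ii).

**3. The two assumptions**

Use the construction of Step 1 with $q=1$. If the errors are $\pm3$ with equal probability, every residual has absolute value at least $1$. All counts are then zero, and the rest of Step 1 is unchanged.

For the nonconvex case, keep Gaussian errors and restrict $v$ to $\{-1,1\}^p$. Each residual is $y_i-1$ or $y_i+1$, so all counts are zero with probability $1-o(1)$.

At $\tilde{\boldsymbol\lambda}$, comparing a minimizer $(u,v)$ with $(u_0,v)$ gives $2(u-u_0)^2\le8\xi p$. For small $\xi$ this forces $\psi(u)=v^*$. The fit again equals $g^*$ at every covariate value absent from $T$, and Step 1 applies. This proves (iii). ∎

## 8 Appendix

### Lemma A (sign patterns of a convex set)

*Let $K\subseteq\mathbb R^N$ be convex. The number of patterns $(1\{r_i>0\})_{i\le N}$ with $r\in K$ is at most the number of sets $B\subseteq\{1,\dots,N\}$ on which some $r\in K$ vanishes. The empty set is included when $K$ is nonempty.*

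### Proof

Pajor's lemma [13] states that a family $\Omega\subseteq\{0,1\}^N$ shatters at least $|\Omega|$ sets. Here $B$ is shattered if the restrictions of $\Omega$ to $B$ give all of $\{0,1\}^B$.

Suppose the patterns of $K$ shatter $B$. Choose one vector of $K$ for each pattern on $B$, and restrict these vectors to $B$. If their convex hull missed the origin, some $z\in\mathbb R^B$ would have positive inner product with all of them. But the chosen vector that is positive exactly where $z_i<0$ has inner product at most zero. So a convex combination vanishes on $B$, and it belongs to $K$. ∎

### Lemma B (Bernstein's inequality; [14], Theorem 2.10)

*Let $U_1,\dots,U_n$ be i.i.d. with $\mathbb E|U_1|^q\le\frac{q!}2vc^{q-2}$ for all integers $q\ge2$. With probability at least $1-2e^{-s}$,*

$$\Big|\frac1n\sum_iU_i-\mathbb EU_1\Big|\le\sqrt{\frac{2vs}n}+\frac{cs}n .$$

### Lemma C (Varshamov–Gilbert and Fano; [15], Chapter 2)

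*For $p\ge8$, there are at least $2^{p/8}$ vectors in $\{-1,1\}^p$ at pairwise Hamming distance at least $p/8$.*

*If $M\ge2$ distributions have pairwise Kullback–Leibler divergences at most $K$, every test between them has average error probability at least $1-(K+\log2)/\log M$.*
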